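# A Short Proof of the Optimal Order Formula for the Newsvendor Problem with Variation Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahimian, Bayraksan, and Homem-de-Mello solved the single-product newsvendor problem in which the demand distribution ranges over a variation-distance ball. Their proof uses subdifferential calculus and treats the possible shapes of the cost function one at a time. We give a short, self-contained proof of their full theorem, including uniqueness, the optimal Value-at-Risk, and the critical level of robustness. The assumptions are theirs: overage and underage costs are positive, nominal demand has a finite mean and a positive density on an interval, and this interval is bounded unless the cost is non-increasing in demand. We show that the worst-case expected cost equals, up to an additive constant, the expected cost of a classical newsvendor with an explicit surrogate demand. The optimal order quantity then follows from the critical fractile rule and is the median of three numbers. No derivative is taken.

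## 1 Introduction

A newsvendor commits to an order quantity before seeing demand and pays for any surplus or shortage. If the demand distribution is known and expected cost is the criterion, the best order is a quantile of demand. If only the range of demand is known and the largest cost is the criterion, the best order is a weighted average of the endpoints of that range.

Distributionally robust models interpolate between these two situations. Rahimian, Bayraksan, and Homem-de-Mello (2017), henceforth RBH, solved one such model explicitly. As ambiguity grows, their optimal order moves from the first solution to the second, and it arrives before the ambiguity is total. In this paper we show that their solution is itself an instance of the classical quantile rule.

### 1.1 The Setting

There is one product and one period. The decision maker guards against all demand densities within variation distance $\gamma$ of a nominal density. The parameter $\gamma$ is called the *level of robustness*. Depending on the cost parameters, the cost is V-shaped, non-increasing, or non-decreasing in demand. The V-shaped case is the hard one, because the ranking of demands by cost then depends on the order quantity.

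### 1.2 Contributions and Summary of Main Results

We obtain the following under the assumptions of RBH, which are listed in Section 2.

(i) *Reduction to a classical newsvendor.* The robust objective and a risk-neutral objective with a surrogate demand differ by a constant (Theorem 2). Two observations give this. First, the Conditional Value-at-Risk (CVaR) of a convex cost is the average of its maxima over a sliding window of fixed probability. Second, the maximum newsvendor cost over a window is the cost at one point of the window plus a constant, and neither the point nor the constant depends on the order quantity.

(ii) *A short proof of the main theorem of RBH.* We read off all parts of their Theorem 1, which is also Theorem 1 below, from this reduction.

The original proof computes the subdifferentials of two nonsmooth terms and uses two further lemmas to localize the two decision variables. It then solves a separate stationarity system for each shape of the cost, with a special argument when the cost has an atom. Uniqueness is argued through second derivatives. None of these steps is needed here. Our only optimization tool is the critical fractile rule, whose brief proof we include. The shapes are distinguished only in one algebraic identity and in writing out the final formulas.

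### 1.3 Literature Review

The distributionally robust newsvendor goes back to Scarf (1958). Jiang and Guan (2018) expressed the worst-case expectation over a variation-distance ball as a mixture of CVaR and the largest cost. RBH combined this with the minimization formula for CVaR of Rockafellar and Uryasev (2002). The model, the critical level of robustness, and the statement of Theorem 1 are due to RBH. Our numbering and comparisons refer to their 2017 report; we have not examined the proofs in their later journal article (Rahimian et al., 2019).

In the risk-averse literature, Gotoh and Takano (2007) found that the order minimizing CVaR is a weighted average of two demand quantiles. The same weights appear below. Choi and Ruszczyński (2008) consider law-invariant coherent risk measures, and Fichtinger (2011) considers spectral risk measures with and without shortage penalties.

When the cost is monotone in demand, one distribution is worst for every order, and reduction to a risk-neutral problem is a known principle. Aigner et al. (2026) develop it for several ambiguity sets, including total-variation balls. Our surrogate is this extremal distribution in the monotone cases. To our knowledge, the reduction for V-shaped costs is new, and there the surrogate is not a worst-case distribution.

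The window argument has two classical relatives. One is the pairing of order statistics used to show that a median minimizes the sum of absolute deviations. The other is the use of windows of fixed mass in least-median-of-squares estimation (Rousseeuw, 1984).

### 1.4 Organization

Section 2 sets up the model. Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the proofs. Appendix B verifies the formula of Jiang and Guan, so that no step depends on a citation.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

The cost of ordering $x$ when demand is $\xi$ is

$$
\begin{aligned}
h(x,\xi)&:=W(x-\xi)_+ + U(\xi-x)_+ - V\xi\\
&\phantom{:}=\max\{Wx-(W+V)\xi,\ (U-V)\xi-Ux\},
\end{aligned}\tag{1}
$$

where $W,U>0$ and $V\in\mathbb R$. Demand takes values in $\Omega=[a,b]$, where $0\le a<b\le\infty$. If $b=\infty$, we read $\Omega$ as $[a,\infty)$. The nominal distribution $\mathbb P_0$ has density $p_0$ and cumulative distribution function $F$.

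Fix $\gamma\in[0,2]$, and write $\beta:=\gamma/2$ throughout. Let $\mathcal P_\gamma$ be the set of probability densities $p$ on $\Omega$ with $\int_\Omega|p-p_0|\le\gamma$. The problem is

$$
\min_{x\ge0}\Big\{f_\gamma(x):=\sup_{p\in\mathcal P_\gamma}\int_\Omega h(x,s)p(s)\,ds\Big\}.\tag{2}
$$

For a random variable $Y$ and $0<v<1$, let $\mathrm{VaR}_v[Y]:=\inf\{y:\mathbb P\{Y\le y\}\ge v\}$. With $\xi\sim\mathbb P_0$, the formula of Jiang and Guan reads

$$
f_\gamma(x)=\beta\sup_{s\in\Omega}h(x,s)+\int_\beta^1\mathrm{VaR}_v[h(x,\xi)]\,dv.\tag{3}
$$

For $\beta<1$, the integral is by definition $(1-\beta)\,\mathrm{CVaR}_\beta[h(x,\xi)]$. For $0<\gamma<2$, RBH state their theorem for the equivalent two-variable problem

$$
\min_{x\ge0,\ \alpha\in\mathbb R}\Big\{\mathcal T_\gamma(x,\alpha):=\beta\sup_{s\in\Omega}h(x,s)+(1-\beta)\alpha+\mathbb E\big[(h(x,\xi)-\alpha)_+\big]\Big\}.\tag{4}
$$

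### 2.2 Further Assumptions and Conditions

We make the following standing assumption.

**(A1)** $W,U>0$, the density $p_0$ is positive almost everywhere on $\Omega$, and $\mathbb P_0$ has a finite mean.

We also suppose that one of the following conditions holds.

- **(C1)** $W+V>0$, $U-V>0$, and $b<\infty$. The cost is V-shaped in demand.
- **(C2)** $U-V\le0$, and $b$ may be infinite. The cost is non-increasing in demand.
- **(C3)** $W+V\le0$ and $b<\infty$. The cost is non-decreasing in demand.

RBH split each of (C2) and (C3) according to whether equality holds. We do not need this distinction.

## 3 Characterization of Optimal Solution

### 3.1 Preliminaries

Let $q:=F^{-1}$, which is continuous and strictly increasing on $(0,1)$. Set $q(v):=a$ for $v\le0$ and $q(v):=b$ for $v\ge1$. Define

$$
Q:=\frac{U}{W+U},\qquad
\lambda:=\begin{cases}\dfrac{W+V}{W+U}&\text{under (C1)},\\[4pt] 1&\text{under (C2)},\\ 0&\text{under (C3)},\end{cases}
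\qquad \kappa:=(W+U)\lambda(1-\lambda).
$$

We use the convention $0\cdot\infty=0$, which matters only under (C2). The *risk-neutral* and *robust order quantities* are

$$
x^{\mathrm{neut}}:=q(Q),\qquad x^{\mathrm{rob}}:=\lambda a+(1-\lambda)b.\tag{5}
$$

The *critical level of robustness* is

$$
\gamma^{\mathrm{cr}}:=\begin{cases}
2\Big[Q-F\Big(\dfrac{x^{\mathrm{rob}}-(1-\lambda)x^{\mathrm{neut}}}{\lambda}\Big)\Big]&\text{if }x^{\mathrm{neut}}>x^{\mathrm{rob}},\\[10pt]
2\Big[F\Big(\dfrac{x^{\mathrm{rob}}-\lambda x^{\mathrm{neut}}}{1-\lambda}\Big)-Q\Big]&\text{if }x^{\mathrm{neut}}<x^{\mathrm{rob}},\\[8pt]
0&\text{if }x^{\mathrm{neut}}=x^{\mathrm{rob}}.
\end{cases}\tag{6}
$$

Since $a<x^{\mathrm{neut}}<b$, Condition (C2) falls under the first line and gives $\gamma^{\mathrm{cr}}=2Q$. Condition (C3) falls under the second and gives $\gamma^{\mathrm{cr}}=2(1-Q)$. Thus no denominator vanishes, and (5) and (6) agree with the definitions in RBH.

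### 3.2 Optimal Solution and Discussion

**Theorem 1** (RBH, Theorem 1). *Suppose (A1) and one of (C1)–(C3) hold. For $0<\gamma<2$, problem (4) has exactly one optimal solution $(x^*_\gamma,\alpha^*_\gamma)$, described in (i)–(iii). The endpoints are covered by (iv).*

*(i) Assume (C1). If $\gamma<\gamma^{\mathrm{cr}}$, then*

$$
x^*_\gamma=\frac{(W+V)s+(U-V)t}{W+U},\qquad
\alpha^*_\gamma=\frac{W(U-V)t-U(W+V)s}{W+U},\tag{7}
$$

*where $(s,t)=(q(Q-\beta),q(Q))$ if $x^{\mathrm{neut}}>x^{\mathrm{rob}}$, and $(s,t)=(q(Q),q(Q+\beta))$ if $x^{\mathrm{neut}}<x^{\mathrm{rob}}$. If $\gamma\ge\gamma^{\mathrm{cr}}$, then $x^*_\gamma=x^{\mathrm{rob}}$ and $\alpha^*_\gamma$ is the unique root $\alpha$ of*

$$
F\Big(\frac{Ux^*_\gamma+\alpha}{U-V}\Big)-F\Big(\frac{Wx^*_\gamma-\alpha}{W+V}\Big)=\beta.\tag{8}
$$

*(ii) Assume (C2). Then $x^*_\gamma=q(Q-\beta)$ if $\gamma<\gamma^{\mathrm{cr}}$, and $x^*_\gamma=x^{\mathrm{rob}}$ otherwise. In both cases, $\alpha^*_\gamma=-Ux^*_\gamma+(U-V)q(1-\beta)$.*

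*(iii) Assume (C3). Then $x^*_\gamma=q(Q+\beta)$ if $\gamma<\gamma^{\mathrm{cr}}$, and $x^*_\gamma=x^{\mathrm{rob}}$ otherwise. In both cases, $\alpha^*_\gamma=Wx^*_\gamma-(W+V)q(\beta)$.*

*(iv) The unique optimal solution of (2) is $x^{\mathrm{neut}}$ at $\gamma=0$ and $x^{\mathrm{rob}}$ at $\gamma=2$.*

To state the reduction behind Theorem 1, define the non-decreasing functions

$$
\begin{aligned}
z(u)&:=\lambda q(u)+(1-\lambda)q(u+\beta), && u\in\mathbb R,\\
G(v)&:=\operatorname{med}\{z(v-\beta),\ x^{\mathrm{rob}},\ z(v)\}, && 0<v<1,
\end{aligned}\tag{9}
$$

where $\operatorname{med}$ denotes the middle one of three numbers. For $0\le u\le1-\beta$, the window $[q(u),q(u+\beta)]$ has nominal probability $\beta$, and $z(u)$ is the robust order quantity for demand confined to that window. The function $G$ is the quantile function of the surrogate demand.

**Theorem 2.** *Suppose (A1) and one of (C1)–(C3) hold, and let $0\le\gamma\le2$. There is a finite constant $C_\gamma$ such that*

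$$
f_\gamma(x)=\int_0^1h(x,G(v))\,dv+C_\gamma\qquad\text{for all }x\in\mathbb R.\tag{10}
$$

*The unique optimal solution of (2) is*

$$
x^*_\gamma=G(Q)=\operatorname{med}\{z(Q-\beta),\ x^{\mathrm{rob}},\ z(Q)\}.\tag{11}
$$

**Remark 1.** By (11), $x^*_\gamma$ is the point of $[z(Q-\beta),z(Q)]$ nearest to $x^{\mathrm{rob}}$. This interval equals $\{x^{\mathrm{neut}}\}$ at $\gamma=0$ and expands with $\gamma$. It first contains $x^{\mathrm{rob}}$ at $\gamma^{\mathrm{cr}}$. This explains the monotonicity and stabilization of the optimal order observed by RBH.

**Remark 2.** If the supremum term is dropped from (3) and $\beta<1$, the same proof gives a surrogate with quantile function $v\mapsto z((1-\beta)v)$. The order minimizing $\mathrm{CVaR}_\beta$ is therefore $z((1-\beta)Q)$. This recovers the two-quantile formula of Gotoh and Takano (2007).

**Example 1.** Let $\mathbb P_0$ be uniform on $[0,1]$, and let $W=3$, $U=1$, and $V=-1$. Then $Q=1/4$ and $\lambda=x^{\mathrm{rob}}=1/2$. The surrogate has density one on $[\beta/2,1-\beta/2]$ and an atom of mass $\beta$ at $1/2$. Its $Q$-quantile is $x^*_\gamma=\min\{(1+\gamma)/4,\,1/2\}$, so $\gamma^{\mathrm{cr}}=1$.

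## 4 Conclusions and Future Research

Under the assumptions of Section 2, the variation-distance newsvendor is a classical newsvendor with a modified demand. The modification replaces each window of probability $\gamma/2$ by its robust order quantity and adds an atom of mass $\gamma/2$ at $x^{\mathrm{rob}}$. The regimes in the theorem of RBH correspond to the critical fractile falling below, on, or above this atom.

The window argument uses the fact that sublevel sets of the cost are intervals. We do not know whether it has a useful counterpart for several products.

## Appendix A: Proofs of Section 3

### A.1 Notation and Preliminary Results

Let $\omega$ be uniform on $(0,1)$, so that we may take $\xi=q(\omega)$. A number $y$ is a *$\tau$-quantile* of $Y$ if $\mathbb P\{Y\le y\}\ge\tau$ and $\mathbb P\{Y\ge y\}\ge1-\tau$.

Lemma 1 is the classical critical fractile rule, in the form used by Rockafellar and Uryasev (2002, Theorem 10) and Acerbi and Tasche (2002, Section 4). Lemmas 2 and 3 are the two observations from Section 1.2.

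**Lemma 1.** *Let $0<\tau<1$, and let $Y=g(\omega)$ be integrable, with $g$ continuous on $(0,1)$. Then $Y$ has exactly one $\tau$-quantile. It is the unique minimizer of*

$$
\varphi(y):=(1-\tau)y+\mathbb E[(Y-y)_+],
$$

*and $\min\varphi=\int_\tau^1\mathrm{VaR}_v[Y]\,dv$. This quantile is $g(\tau)$ if $g$ is non-decreasing, and $g(1-\tau)$ if $g$ is non-increasing.*

*Proof.* Put $y_v:=\mathrm{VaR}_v[Y]$. Since $y_\omega$ has the law of $Y$,

$$
\varphi(y)-\int_\tau^1y_v\,dv=\int_0^\tau(y_v-y)_+\,dv+\int_\tau^1(y-y_v)_+\,dv.
$$

The right side is nonnegative and vanishes exactly at the $\tau$-quantiles, of which $y_\tau$ is one. If $y<y'$ were both $\tau$-quantiles, then $g$ would take values at most $y$ and values at least $y'$, while $\mathbb P\{y<Y<y'\}=0$. This is impossible, because continuity makes $g^{-1}((y,y'))$ nonempty and open. The last claim follows from the definition of a quantile. ∎

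**Lemma 2.** *Let $g:\mathbb R\to\mathbb R$ be convex with $g(\xi)$ integrable, and let $0\le\beta\le1$. Then*

$$
\int_\beta^1\mathrm{VaR}_v[g(\xi)]\,dv=\int_0^{1-\beta}\max\{g(q(u)),\,g(q(u+\beta))\}\,du.
$$

*Proof.* Fix $y\in\mathbb R$. Since $g$ is convex and $q$ is monotone, $I:=\{v\in(0,1):g(q(v))\le y\}$ is an interval, possibly empty. Its length is $\ell:=\mathbb P_0\{g(\xi)\le y\}$. For $u\in(0,1-\beta)$,

$$
\begin{aligned}
\max\{g(q(u)),g(q(u+\beta))\}\le y&\iff u\in I\cap(I-\beta),\\
\mathrm{VaR}_{u+\beta}[g(\xi)]\le y&\iff u\le\ell-\beta.
\end{aligned}
$$

Both sets of $u$ have length $(\ell-\beta)_+$. As $y$ is arbitrary, the two functions of $u$ on the left have the same distribution under Lebesgue measure on $(0,1-\beta)$. Hence they have the same integral. ∎

**Lemma 3.** *For all real $x$ and $s\le t$,*

$$
\max\{h(x,s),h(x,t)\}=h\big(x,\lambda s+(1-\lambda)t\big)+\kappa(t-s).
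$$

*Moreover, $\sup_{s\in\Omega}h(x,s)=h(x,x^{\mathrm{rob}})+\kappa(b-a)$.*

*Proof.* Under (C2) or (C3), we have $\kappa=0$, and both claims follow from monotonicity of $h(x,\cdot)$. Under (C1), the first affine piece in (1) decreases in $\xi$ and the second increases. Therefore

$$
\max\{h(x,s),h(x,t)\}=\max\{Wx-(W+V)s,\ (U-V)t-Ux\}.
$$

Put $m:=\lambda s+(1-\lambda)t$. The two entries on the right exceed the corresponding pieces of $h(x,m)$ by $(W+V)(m-s)$ and $(U-V)(t-m)$. Both amounts equal $\kappa(t-s)$, which proves the first claim. The second is the case $(s,t)=(a,b)$, since $h(x,\cdot)$ is convex. ∎

### A.2 Proof of Theorem 2

Apply Lemma 2 with $g=h(x,\cdot)$ to the integral in (3), and then apply Lemma 3 to both terms. This gives

$$
f_\gamma(x)=\beta\,h(x,x^{\mathrm{rob}})+\int_0^{1-\beta}h(x,z(u))\,du+C_\gamma,\tag{12}
$$

where

$$
C_\gamma:=\kappa\beta(b-a)+\kappa\int_0^{1-\beta}\big(q(u+\beta)-q(u)\big)\,du.
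$$

This constant is finite because $\kappa=0$ whenever $b=\infty$.

The function $z$ is non-decreasing, and

$$
z(0)=\lambda a+(1-\lambda)q(\beta)\ \le\ x^{\mathrm{rob}}\ \le\ \lambda q(1-\beta)+(1-\lambda)b=z(1-\beta).\tag{13}
$$

So there is $r\in[0,1-\beta]$ with $z\le x^{\mathrm{rob}}$ to the left of $r$ and $z\ge x^{\mathrm{rob}}$ to the right of $r$. By (9), $G(v)$ equals $z(v)$ on $(0,r)$, equals $x^{\mathrm{rob}}$ on $(r,r+\beta)$, and equals $z(v-\beta)$ on $(r+\beta,1)$. Integrating $h(x,G(v))$ over these three intervals turns (12) into (10).

Next, by (1),

$$
h(x,y)=(W+U)\big[(1-Q)x+(y-x)_+\big]-(W+V)y.
$$

Hence minimizing (10) amounts to minimizing $(1-Q)x+\mathbb E[(G(\omega)-x)_+]$. The function $G$ is continuous, non-decreasing, and integrable on $(0,1)$; when $b=\infty$, it is simply $q(v-\beta)$. By Lemma 1, the unique minimizer over $\mathbb R$ is $G(Q)$. It is feasible because $G(Q)\ge a\ge0$. ∎

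### A.3 Proof of Theorem 1

At $\gamma=0$ we have $G=q$, and at $\gamma=2$ we have $G\equiv x^{\mathrm{rob}}$. Theorem 2 therefore gives (iv).

Let $0<\gamma<2$. Apply Lemma 1 to $Y=h(x,q(\omega))$ with $\tau=\beta$. By (3), $\min_\alpha\mathcal T_\gamma(x,\alpha)=f_\gamma(x)$, and the minimum is attained only at the $\beta$-quantile of $h(x,\xi)$. Thus (4) has exactly one solution: $x^*_\gamma$ is given by (11), and $\alpha^*_\gamma$ is the $\beta$-quantile of $h(x^*_\gamma,\xi)$. It remains to write out these two numbers.

*The order quantity.* Note that $z(Q-\beta)\le x^{\mathrm{neut}}\le z(Q)$.

- If $x^{\mathrm{neut}}=x^{\mathrm{rob}}$, then (11) gives $x^*_\gamma=x^{\mathrm{rob}}$.

- If $x^{\mathrm{neut}}>x^{\mathrm{rob}}$, then $x^*_\gamma=\max\{z(Q-\beta),x^{\mathrm{rob}}\}$. The point $s_0:=(x^{\mathrm{rob}}-(1-\lambda)x^{\mathrm{neut}})/\lambda$ lies in $[a,x^{\mathrm{neut}})$, so
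$$
z(Q-\beta)>x^{\mathrm{rob}}\iff q(Q-\beta)>s_0\iff Q-\beta>F(s_0)\iff\gamma<\gamma^{\mathrm{cr}}.
$$

- If $x^{\mathrm{neut}}<x^{\mathrm{rob}}$, then $x^*_\gamma=\min\{z(Q),x^{\mathrm{rob}}\}$. The point $t_0:=(x^{\mathrm{rob}}-\lambda x^{\mathrm{neut}})/(1-\lambda)$ lies in $(x^{\mathrm{neut}},b]$, so
$$
z(Q)<x^{\mathrm{rob}}\iff q(Q+\beta)<t_0\iff Q+\beta<F(t_0)\iff\gamma<\gamma^{\mathrm{cr}}.
$$

These are the order quantities in (i)–(iii). In every case, $x^*_\gamma=z(u)$ for some $u\in[0,1-\beta]$. For $\gamma<\gamma^{\mathrm{cr}}$, take $u=Q-\beta$ or $u=Q$ as above. For $\gamma\ge\gamma^{\mathrm{cr}}$, use (13) and the continuity of $z$ on $[0,1-\beta]$. Put $s:=q(u)$ and $t:=q(u+\beta)$, so that

$$
x^*_\gamma=\lambda s+(1-\lambda)t,\qquad F(t)-F(s)=\beta.
$$

*The Value-at-Risk.* Under (C1), equation (1) gives

$$
h(x^*_\gamma,\xi)\le\alpha\iff\frac{Wx^*_\gamma-\alpha}{W+V}\le\xi\le\frac{Ux^*_\gamma+\alpha}{U-V}.
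$$

So every root of (8) is a $\beta$-quantile of $h(x^*_\gamma,\xi)$, and therefore equals $\alpha^*_\gamma$. When $\alpha$ is given by the second expression in (7), the two bounds on $\xi$ equal $s$ and $t$, so this $\alpha$ is a root. This proves (i).

Under (C2), the cost is non-increasing in demand, so Lemma 1 gives $\alpha^*_\gamma=h(x^*_\gamma,q(1-\beta))$. Since $x^*_\gamma=s\le q(1-\beta)$, the second piece in (1) applies, which proves (ii).

Under (C3), the cost is non-decreasing in demand, so $\alpha^*_\gamma=h(x^*_\gamma,q(\beta))$. Since $x^*_\gamma=t\ge q(\beta)$, the first piece in (1) applies, which proves (iii). ∎

## Appendix B: Proof of Formula (3)

RBH quote (3) from Jiang and Guan. We include the standard mass-shifting argument for the reader's convenience.

Fix $x$, and put $g:=h(x,\cdot)$ and $S:=\sup_\Omega g<\infty$. For each $\varepsilon>0$, continuity of $g$ provides a density $\rho_\varepsilon$ on $\Omega$ concentrated on $\{g>S-\varepsilon\}$. This settles $\gamma=2$, where every density is admissible. The case $\gamma=0$ is immediate.

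Let $0<\gamma<2$ and $\alpha:=\mathrm{VaR}_\beta[g(\xi)]\le S$. By Lemma 1, the right side of (3) equals $\mathcal T_\gamma(x,\alpha)$. Every $p\in\mathcal P_\gamma$ satisfies $\int(p-p_0)_+\le\beta$, so

$$
\int gp\ \le\ \alpha+\int(g-\alpha)_+\,p\ \le\ \alpha+\int(g-\alpha)_+\,p_0+\beta(S-\alpha)\ =\ \mathcal T_\gamma(x,\alpha).
$$

Conversely, since $\mathbb P_0$ has no atoms, there is $A\subseteq\Omega$ with $\mathbb P_0(A)=\beta$ such that $g\le\alpha$ on $A$ and $g\ge\alpha$ on $\Omega\setminus A$. The density $p:=p_0\mathbf 1_{\Omega\setminus A}+\beta\rho_\varepsilon$ lies in $\mathcal P_\gamma$, and

$$
\int gp\ \ge\ (1-\beta)\alpha+\int(g-\alpha)_+\,p_0+\beta(S-\varepsilon)\ =\ \mathcal T_\gamma(x,\alpha)-\beta\varepsilon.
$$

Letting $\varepsilon\downarrow0$ proves (3). ∎
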